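\documentclass[11pt]{article}

\usepackage[margin=3.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\IND}[2]{#1\text{-}\mathrm{IND}_{\curvearrowright #2}}
\newcommand{\SIND}[1]{#1\text{-}\mathrm{SIND}}

\title{Quantifier-free induction for lists via finite words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Hetzl and Vierling showed that the basic axioms for \(\nil\), \(\cons\), and concatenation, together with quantifier-free big-step induction in this language, do not prove right cancellation of concatenation.
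  We give a short proof of their theorem that uses finite words in place of transfinite sequences.
  The countermodel is the monoid presented by the relations \(a_n b_{n+1} b_n = b_n\) for \(n \in \mathbb{N}\), and induction is verified by one substitution lemma.
  The same monoid yields their separation of step sizes in the presence of a unary predicate.
  It also confirms their conjecture that quantifier-free simultaneous big-step induction does not prove right cancellation from the basic axioms.
\end{abstract}

\section{Introduction}

This article is about a limit of quantifier-free induction on lists.
Such limits matter for automated inductive theorem proving: once the strength of a method has been bounded by a weak induction schema, a model of that schema exhibits statements which no implementation of the method can prove \cite{HV22,HV23}.

For the natural numbers, the study of quantifier-free induction and its models goes back to Shoenfield \cite{Sho58} and Shepherdson \cite{She64}.
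Subsystems of it have recently been investigated by Weiser \cite{Wei24} and by Hetzl and Weiser \cite{HW25}.
For lists, Hetzl and Vierling \cite[Theorem~4.7]{HV24} proved that
\[
  Y \frown X = X \rightarrow Y = \nil,
\]
a special case of right cancellation, does not follow from the basic axioms for \(\nil\), \(\cons\), and \(\frown\) by quantifier-free induction in this language, even if all step sizes are allowed.

Their proof, the only one known to us, interprets lists as certain sequences of length below \(\omega^3\).
It develops transfinite concatenation from ordinal arithmetic, proves associativity and left cancellation, and checks that the domain is closed under the operations.
It then analyzes an equation by a case distinction on the first place where its two sides differ, and transfers the outcome to the suffixes of a non-standard list.

We replace this construction by the monoid
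\[
  \langle\, a_0, a_1, \dots, b_0, b_1, \dots \mid a_n b_{n+1} b_n = b_n \ (n \in \mathbb{N}) \,\rangle.
\]
Each relation serves two purposes: it provides the list \(b_n\) with a head and a tail, and it violates right cancellation.
Closure and associativity hold by definition, and normal forms are unique because the relations do not overlap.
To verify induction we only have to compare a distant tail of a single generator \(b_n\) with an unused letter, and we do so by observing that neither takes part in any reduction.
An ordinary induction on the length of a word does the rest.
Ordinals, left cancellation of concatenation, and the case analysis of equations are not needed.

We retain from \cite{HV24} the plan of building non-standard lists with ever new elements, comparing their distant tails with standard lists, and returning from these tails by the induction step.
The treatment of normal forms is the standard one from string rewriting \cite{New42,BO93}.
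No result of \cite{HV24} is used in our proofs.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:cancel} contains the entire proof of the theorem.
The two sections after it are further applications of the same monoid.
In Section~\ref{sec:bigstep} we recover the other main result of \cite{HV24}, the separation of step sizes over a language with a unary predicate.
In Section~\ref{sec:simultaneous} we extend the theorem to simultaneous induction, which proves \cite[Conjecture~4.17]{HV24}.

\section{Preliminaries}
\label{sec:prelim}

Section~\ref{sec:lists} recalls the theories of \cite{HV24}, and Section~\ref{sec:words} introduces the words from which the model is built.

\subsection{Induction and lists}
\label{sec:lists}

Our logic is classical first-order logic with equality and two sorts, \(\mathsf{i}\) for elements and \(\mathsf{list}\) for lists.
The variables \(X, Y, Z\) range over lists and \(x, y\) over elements.
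Axioms are understood as universally closed.
We write \(\Open(\Lang)\) for the set of quantifier-free formulas of a language \(\Lang\).

\begin{definition}
  The language \(\Lang_1\) has the function symbols \(\nil : \mathsf{list}\), \(\cons : \mathsf{i} \times \mathsf{list} \to \mathsf{list}\), and \({\frown} : \mathsf{list} \times \mathsf{list} \to \mathsf{list}\).
  The axioms of the theory \(T_1\) are
  \begin{gather}
    \nil \neq \cons(x,X), \tag{L0.1} \label{L01} \\
    \cons(x,X) = \cons(y,Y) \rightarrow x = y \wedge X = Y, \tag{L0.2} \label{L02} \\
    \nil \frown Y = Y, \tag{L1.1} \label{L11} \\
    \cons(x,X) \frown Y = \cons(x, X \frown Y). \tag{L1.2} \label{L12}
  \end{gather}
\end{definition}

We abbreviate \(\cons(x_1, \dots \cons(x_j, X) \dots)\) by \(\cons(x_1, \dots, x_j; X)\).
For \(j = 0\) this term is \(X\).

\begin{definition}
  Let \(m \geq 1\) and let \(\varphi(X)\) be a formula, possibly with further free variables of either sort.
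  The \(m\)-step induction axiom \(I_{X \curvearrowright m}\varphi\) states that the premises
  \begin{gather*}
    (\forall x_1, \dots, x_j)\, \varphi(\cons(x_1, \dots, x_j; \nil)) \qquad \text{for } 0 \leq j < m, \\
    (\forall X)(\forall x_1, \dots, x_m) \bigl( \varphi(X) \rightarrow \varphi(\cons(x_1, \dots, x_m; X)) \bigr)
  \end{gather*}
  together imply \((\forall X)\varphi(X)\).
  The theory \(\IND{\Phi}{m}\) consists of these axioms for all \(\varphi \in \Phi\).
\end{definition}

\subsection{Finite words}
\label{sec:words}

Let \(E = \{a_0, a_1, \dots\}\) and \(\Sigma = E \cup \{b_0, b_1, \dots\}\), where all these letters are distinct.
We write \(E^*\) and \(\Sigma^*\) for the sets of finite words over these alphabets, \(\varepsilon\) for the empty word, and \(|w|\) for the length of \(w\).

\begin{definition}
  A redex in a word is an occurrence of three consecutive letters \(a_n b_{n+1} b_n\) with \(n \in \mathbb{N}\).
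  A reduction step replaces such a redex by \(b_n\).
  A word without a redex is called reduced.
  By \(\equiv\) we denote the equivalence relation on \(\Sigma^*\) generated by the reduction steps.
\end{definition}

The relation \(\equiv\) is compatible with concatenation, so \(\Sigma^*/{\equiv}\) is a monoid.
Using \(b_k \equiv a_k b_{k+1} b_k\) for \(k = n, \dots, N-1\) in turn, we obtain
\begin{equation}
  \label{eq:unfold}
  b_n \equiv (a_n a_{n+1} \cdots a_{N-1})(b_N b_{N-1} \cdots b_n) \qquad \text{for } n < N.
\end{equation}

\section{Right cancellation of list concatenation}
\label{sec:cancel}

In this section we prove the theorem of Hetzl and Vierling.

\begin{theorem}
  \label{thm:main}
  \[
    T_1 + \bigcup_{m \geq 1} \IND{\Open(\Lang_1)}{m} \nvdash Y \frown X = X \rightarrow Y = \nil.
  \]
\end{theorem}

The countermodel is the following structure.

\begin{definition}
  The structure \(M\) has the set \(E\) as its elements and the monoid \(\Sigma^*/{\equiv}\) as its lists.
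  Using words as names for their classes, we let
  \[
    \nil^M = \varepsilon, \qquad \cons^M(a_n, w) = a_n w, \qquad w \frown^M w' = ww'.
  \]
\end{definition}

Equality in \(M\) is decided by reduction.
This is an instance of Newman's lemma \cite{New42}, and we include the argument.

\begin{lemma}
  \label{lem:nf}
  Every word in \(\Sigma^*\) is equivalent to exactly one reduced word, its normal form.
\end{lemma}
\begin{proof}
  Reduction steps shorten words, so every word \(w\) reduces to a reduced word.
  We show by induction on \(|w|\) that the result is unique.
  A redex has a letter of \(E\) in its first position and nowhere else, so distinct redexes are disjoint.
  Hence two different first steps from \(w\) commute.
  The two words they produce thus have a common reduct and, by the induction hypothesis, the same result.
  It follows that the result is invariant under reduction steps, and therefore under \(\equiv\).
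\end{proof}

\begin{lemma}
  \label{lem:base}
  \(M \models T_1\).
\end{lemma}
\begin{proof}
  The axioms \eqref{L11} and \eqref{L12} are instances of the monoid laws.
  Let \(w\) be reduced.
  Then \(a_n w\) is reduced, unless \(w = b_{n+1} b_n w'\) for some \(w'\), in which case \(a_n w\) has the normal form \(b_n w'\).
  In both cases the normal form is non-empty, which gives \eqref{L01}.
  Its first letter determines \(n\) and the case, and we recover \(w\) by deleting that letter or by prefixing \(b_{n+1}\), respectively.
  This gives \eqref{L02}.
\end{proof}

In a formula with parameters from \(M\) we write the parameters as letters of \(E\) and words of \(\Sigma^*\).
Thus only finitely many letters occur in a formula.
The next lemma says that a quantifier-free formula cannot tell a distant tail of \(b_n\) from a one-element list.

\begin{lemma}
  \label{lem:subst}
  Let \(n < N\) and let \(\psi(X)\) be a quantifier-free \(\Lang_1\) formula with parameters from \(M\) and no free variable other than \(X\).
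  If none of the letters \(a_{N-1}, a_N, b_N, b_{N+1}\) occurs in \(\psi\), then
  \[
    M \models \psi(a_N) \leftrightarrow \psi(b_N \cdots b_n).
  \]
\end{lemma}
\begin{proof}
  Equations of sort \(\mathsf{i}\) do not contain \(X\), so it suffices to treat an equation \(s = t\) between lists.
  Reading \(\nil\) as \(\varepsilon\), and \(\cons\) and \(\frown\) as juxtaposition, we regard \(s\) and \(t\) as words over \(\Sigma \cup \{X\}\).
  We may assume that they are reduced, since a reduction step introduces no new letter and preserves the value in \(M\) for every value of \(X\).
  Let \(u\) be either \(a_N\) or \(b_N \cdots b_n\), let \(c\) be its first letter, and let \(s(u)\) be the word obtained from \(s\) by substituting \(u\) for \(X\).

  \emph{The word \(s(u)\) is reduced.}
  Suppose that it has a redex \(a_k b_{k+1} b_k\).
  As \(a_{N-1}\) and \(b_{N+1}\) do not occur in \(s(u)\), we have \(k \notin \{N-1, N\}\), so the redex does not contain \(c\).
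  Moreover, it does not start at a later letter of a copy of \(u\), since these letters are not in \(E\).
  Hence it meets no copy of \(u\) and is a redex of \(s\), a contradiction.

  \emph{The word \(s(u)\) determines \(s\).}
  Indeed, \(c\) occurs once in \(u\) and not in \(s\), so the substituted copies of \(u\) start exactly at the occurrences of \(c\).

  The same applies to \(t\).
  By Lemma~\ref{lem:nf} we conclude that \(s(u) \equiv t(u)\) if and only if \(s\) and \(t\) are the same word.
  This condition does not depend on the choice of \(u\).
\end{proof}

We can now verify induction, one generator at a time.

\begin{proposition}
  \label{pro:ind}
  Let \(m \geq 1\), then \(M \models \IND{\Open(\Lang_1)}{m}\).
\end{proposition}
\begin{proof}
  Let \(\varphi(X)\) be a quantifier-free formula with parameters from \(M\) that satisfies the premises of \(m\)-step induction in \(M\).
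  Call a word \(w\) \emph{good} if \(M \models \varphi(vw)\) for all \(v \in E^*\).
  We show by induction on the length that every word is good.
  The word \(\varepsilon\) is good, because every \(v \in E^*\) is reached from a base case by finitely many induction steps.
  If \(w\) is good, then so is \(a_n w\) by definition, and it remains to consider \(b_n w\).

  Let \(v \in E^*\).
  Choose \(N > n\) such that \(m\) divides \(|v| + N - n\), and so large that Lemma~\ref{lem:subst} applies to the formula \(\varphi(X \frown w)\).
  Since \(w\) is good, we have \(M \models \varphi(a_N w)\), and the lemma gives \(M \models \varphi(b_N \cdots b_n w)\).
  The length of \(v a_n \cdots a_{N-1}\) is a multiple of \(m\), so repeated use of the induction step yields
  \[
    M \models \varphi(v\, a_n \cdots a_{N-1}\, b_N \cdots b_n\, w).
  \]
  By \eqref{eq:unfold} this is \(M \models \varphi(v b_n w)\).
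\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:base} and Proposition~\ref{pro:ind}, \(M\) is a model of the theory.
  For \(Y = a_0 b_1\) and \(X = b_0\) it satisfies \(Y \frown X = X\) by definition and \(Y \neq \nil\) by \eqref{L01}.
\end{proof}

\begin{remark}
  The structure \(M\) does not embed into the model of \cite{HV24}.
  For ordinal-indexed sequences, the equations \(a_n b_{n+1} b_n = b_n\) with \(a_n\) non-empty would give an infinite descending chain \(|b_0| > |b_1| > \cdots\) of ordinals.
\end{remark}

\section{Big-step induction}
\label{sec:bigstep}

Let \(A\) be a unary predicate symbol on lists.
Hetzl and Vierling \cite[Proposition~3.6]{HV24} use a second model to show that, over \eqref{L01} and \eqref{L02} and in the language \(\{\nil, \cons, A\}\), quantifier-free induction with step sizes below \(m\) does not prove \(m\)-step induction for \(A(X)\).
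We carry their interpretation of \(A\), which omits every \(m\)-th tail of one non-standard list, over to \(M\).
This gives the following statement, which contains theirs.

\begin{proposition}
  \label{pro:steps}
  Let \(m \geq 2\), then
  \[
    T_1 + \bigcup_{j \geq 1,\ m \nmid j} \IND{\Open(\Lang_1 \cup \{A\})}{j} \nvdash I_{X \curvearrowright m} A(X).
  \]
\end{proposition}
\begin{proof}
  Expand \(M\) by making \(A\) false exactly on the classes of the reduced words \(b_k b_{k-1} \cdots b_0\) with \(m \mid k\).
  Then \(A\) holds on \(E^*\) and fails at \(b_0\).
  If \(vw \equiv b_k \cdots b_0\) with \(v \in E^*\) and \(|v| = m\), then \(w \equiv b_{k+m} \cdots b_0\) by \eqref{eq:unfold} and \eqref{L02}.
  Hence \(A\) satisfies the premises of \(m\)-step induction but not its conclusion.

  If \(m \nmid N\), then Lemma~\ref{lem:subst} remains true for formulas containing \(A\).
  To see this, consider an atom \(A(s)\) in which \(X\) occurs, in the notation of the proof of that lemma.
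  The word \(s(u)\) is reduced and contains \(a_N\) or \(b_N\), but not \(b_{N+1}\).
  So it can be \(b_k \cdots b_0\) only for \(k = N\), and \(A(s(u))\) holds for both choices of \(u\).

  Now let \(m \nmid j\).
  The proof of Proposition~\ref{pro:ind} for step size \(j\) may use any sufficiently large \(N\) in a certain residue class modulo \(j\).
  Since \(m\) does not divide both \(N\) and \(N + j\), we can choose \(N\) with \(m \nmid N\).
  Thus that proof establishes quantifier-free \(j\)-step induction in the expanded structure.
\end{proof}

\section{Simultaneous induction}
\label{sec:simultaneous}

In this section we apply Lemma~\ref{lem:subst} to the multivariate induction schema of \cite[Definition~4.16]{HV24}.

\begin{definition}
  Let \(r, p_1, \dots, p_r \geq 1\) and let \(\varphi(X_1, \dots, X_r)\) be a formula, possibly with further free variables as parameters.
  The simultaneous induction axiom for these data has the conclusion \((\forall X_1, \dots, X_r)\varphi\).
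  Its premises, universally quantified in all variables except the parameters, are the base cases
  \[
    \varphi(X_1, \dots, X_{i-1}, \cons(x_1, \dots, x_j; \nil), X_{i+1}, \dots, X_r)
  \]
  for \(1 \leq i \leq r\) and \(0 \leq j < p_i\), and the step
  \[
    \varphi(X_1, \dots, X_r) \rightarrow \varphi(\cons(\vec{x}_1; X_1), \dots, \cons(\vec{x}_r; X_r)),
  \]
  where \(\vec{x}_i\) has length \(p_i\) and all these variables are distinct.
  The theory \(\SIND{\Phi}\) consists of all such axioms with \(\varphi \in \Phi\).
\end{definition}

\begin{theorem}
  \label{thm:sim}
  \(T_1 + \SIND{\Open(\Lang_1)} \nvdash Y \frown X = X \rightarrow Y = \nil\).
\end{theorem}
\begin{proof}
  It suffices to show \(M \models \SIND{\Open(\Lang_1)}\).
  Let \(\varphi\) be a quantifier-free formula with parameters from \(M\) that satisfies the premises for \(p_1, \dots, p_r\).
  Call a tuple \((w_i)_{1 \leq i \leq r}\) of words \emph{bad} if it falsifies \(\varphi\).
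  For every \(k \in \mathbb{N}\), the step gives:
  \begin{equation}
    \label{eq:descend}
    \text{if \((v_i w_i)_i\) is bad, \(v_i \in E^*\), and \(|v_i| = k p_i\) for all \(i\), then \((w_i)_i\) is bad.}
  \end{equation}
  By \eqref{eq:unfold}, a word outside \(E^*\) is equivalent to words with arbitrarily long prefixes in \(E^*\).
  Hence a bad tuple \((w_i)_i\) has no component in \(E^*\).
  Otherwise we could apply \eqref{eq:descend} with \(k = \min\{ \lfloor |w_i|/p_i \rfloor : w_i \in E^* \}\) and contradict a base case.

  The \emph{weight} of a tuple is the finitely supported sequence whose \(l\)-th entry is the total number of occurrences of \(b_l\).
  We compare two weights at the greatest index where they differ.
  This is the multiset order over \(\mathbb{N}\), which is well-founded \cite{DM79}.
  Suppose that there is a bad tuple, and let \((w_i)_i\) be one of least weight.

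  Write \(w_i = v_i b_{n_i} w_i'\) with \(v_i \in E^*\).
  Let \(n = \max_i n_i\) and \(w_i'' = b_{n-1} \cdots b_{n_i} w_i'\), which means \(w_i'\) if \(n_i = n\).
  Let \(K\) exceed the indices of all letters in \(\varphi, w_1, \dots, w_r\), and choose \(k\) so large that \(N_i = n_i + k p_i - |v_i| > K\) for all \(i\).
  By \eqref{eq:unfold} and \eqref{eq:descend}, the tuple \((b_{N_i} \cdots b_n w_i'')_i\) is bad.

  Go through the distinct values \(N\) among the \(N_i\) in decreasing order.
  At each stage replace the prefix \(b_N \cdots b_n\) by \(a_N\) in all components with \(N_i = N\) at once.
  To see that the tuple stays bad, let \(\psi(X)\) be \(\varphi\) with \(X \frown w_i''\) in these positions and the current components in the others.
  Every letter in \(\psi\) has an index below \(K \leq N - 1\), or is some \(a_l\) with \(l > N\), or is some \(b_l\) with \(l < N\).
  So Lemma~\ref{lem:subst} applies to \(\psi\).

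  We end with the bad tuple \((a_{N_i} w_i'')_i\).
  Compared with \((w_i)_i\), it has fewer occurrences of \(b_n\) and equally many of each \(b_l\) with \(l > n\).
  This contradicts the minimality of the weight.
\end{proof}

Setting \(Z = \nil\) and using \eqref{L11}, we see that the same theory does not prove \(Y \frown X = Z \frown X \rightarrow Y = Z\).
This is the statement of \cite[Conjecture~4.17]{HV24}.

\section{Conclusion}

We have obtained both main results of \cite{HV24}, and the extension to simultaneous induction conjectured there, from one monoid and one substitution lemma.
The argument needs an infinite supply of elements, which the models of \cite{HV24} also have, so it does not address theories that bound the number of elements.
It is also confined to quantifier-free induction formulas.
In particular, we do not settle \cite[Conjecture~3.14]{HV24} on induction for universally quantified clauses.

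\end{document}
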